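\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[british]{babel}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tS}{\widetilde\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\title{The Minimum Simulation Effort for High-Dimensional MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The fixed-volume stopping rule for Markov chain Monte Carlo (MCMC) is not allowed to terminate before a threshold $T^*$. We determine the exact order of the smallest threshold that makes the rule reliable for $d$ features, under dimension-free drift and minorisation conditions and component-wise moment bounds. For bounded features and geometric drift, the rule stops at the correct time once $T^*\gg d\log^3d$, and has the correct coverage once $T^*\gg d^2$. With $p$ moments and polynomial drift of order $q$, the two thresholds are $d^{r/(r-2)}$ and $d^2\vee d^{r/(r-2)}$, where $r=p(q+1)/(p+q)$. No choice of batch size improves these orders, and they are the same for one-step and multi-step minorisation. The thresholds previously known to suffice exceed $d^{22}$. We then show that the dependence on drift and moments can be avoided: a regularised two-stage rule works whenever $T^*\gg d$. Under finite moment bounds, no procedure can do better.
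\end{abstract}

\section{Introduction}

MCMC is routinely used to estimate many expectations from a single run. Let $X$ be a Markov chain with stationary distribution $\pi$ on $E\subseteq\R^N$, let $f:E\to\R^d$ be the features of interest, and estimate $\pi(f)$ by $\hat\pi_t=t^{-1}\sum_{j\le t}f(X_j)$. The fixed-volume stopping rule (FVSR) of Glynn and Whitt \cite{GW} ends the run when a confidence ellipsoid $\mathcal E_t$ satisfies $\Vol(\mathcal E_t)^{1/d}\le\varepsilon$. If the asymptotic covariance matrix $\Sigma$ were known, this would happen at a deterministic time $t_\varepsilon$. Since $\Sigma$ has to be estimated, the volume can be misleadingly small early in the run, and so stopping is forbidden before a threshold $T^*$.

For fixed $d$ and $\varepsilon\downarrow0$, the validity of such rules is well understood; see \cite{JHCN,VFJ,BV,LQ}, and \cite{BGY} for heavy-tailed and long-range dependent output. Pengel, Yang and Zhou \cite[Theorems 4.4 and 4.5]{PYZ} gave what are, to our knowledge, the only thresholds with a guarantee for growing $d$. They derive them from a strong Gaussian approximation. With the approximation errors proved there, their thresholds exceed $d^{22.5}\varepsilon^{-4}$ under one-step minorisation and $d^{45}\varepsilon^{-8}$ under multi-step minorisation. In particular, for small $\varepsilon$ they exceed $t_\varepsilon$, which is of order $\varepsilon^{-2}$.

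We ask the converse question: \emph{how large does $T^*$ have to be, and what goes wrong when it is smaller?} Table \ref{tab} gives the answer. Each entry is sharp, in the sense that the stated property can be guaranteed if and only if the ratio of $T^*$ to that entry tends to infinity. No entry depends on $\varepsilon$, on $N$, or on the number of steps in the minorisation condition.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
&\textbf{termination time: $\Theta_d$}&\textbf{time and coverage}\\ \hline
polynomial drift&$d^{r/(r-2)}$&$d^2\vee\Theta_d$\\ \hline
geometric drift, $p$ moments&$d^{p/(p-2)}(\log d)^{2(p-1)/(p-2)}$&$d^2\vee\Theta_d$\\ \hline
geometric drift, bounded features&$d\log^3d$&$d^2$\\ \hline
\end{tabular}
\caption{Minimum simulation effort of the FVSR. The exponent $r$ is defined in \eqref{r}.}
\label{tab}
\end{table}

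The two columns reflect different failures. Before time $\Theta_d$, the chain may not have made the rare excursion that carries the variance of some linear combination of the features. The ellipsoid then collapses, and the rule stops at once however small $\varepsilon$ is. Before time $d^2$, the volume may be right while the coverage is wrong. Correct coverage needs many more than $d^{3/2}$ batches, each much longer than $d^{1/2}$. The first obstruction dominates when $r<4$ and the second when $r>4$. Both can be removed by changing the rule, which brings the threshold down to order $d$.

Some of these effects have counterparts for independent samples. Estimating the covariance of a bounded isotropic vector takes $d\log d$ observations \cite{Rud}, the logarithm being due to coupon collecting. It can be removed under moment conditions on all projections \cite{SV}, but such conditions do not follow from component-wise ones. The sample size $d^{3/2}$ is known to govern chi-square calibration for a Gaussian mean \cite{HMZX}, and \cite{LPZ} studies Hotelling's statistic for independent entries. For Markov chains, \cite{MNS} gives non-asymptotic bounds for overlapping batch means of a bounded scalar function under uniform ergodicity. The exponent $r$ is the one in Rio's Fuk--Nagaev inequality \cite{Rio}.

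Our proofs do not use a Brownian approximation. We couple the batch sums exactly to a one-dependent sequence and control their Gram matrix by a dimension-free moment bound. This also explains why the coverage threshold is below the run length that \cite[Table 5]{PYZ} requires for the central limit theorem alone.

Section \ref{s2} gives the setting. Section \ref{s3} states the thresholds for the FVSR, and Section \ref{s4} treats general termination criteria. The proofs are in Section \ref{s5}.

\medskip\noindent
\textbf{Notation:} We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_*$ for the spectral norm, $|\cdot|_1$ for the trace norm, and $\|\xi\|_p$ for the $L^p$ norm of $|\xi|$. The positive semi-definite order is $\preceq$, and $\log^*y=1\vee\log y$. Constants implied by $\lesssim$ do not depend on $d$, the time or the batch size. The same holds for $\theta>0$, which may decrease from line to line. Limits are taken as $d\to\infty$.

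\section{Preliminaries}\label{s2}

For each $d$ we consider a stationary chain $X$ with kernel $P$ on a Borel set $E\subseteq\R^N$, and a function $f:E\to\R^d$. All of these may depend on $d$. Fix $p\in(2,\infty]$ and $q\in(1,\infty]$ with $q(1-2/p)>1$, and put
\begin{equation}\label{r}
\eta=\frac q{q+1},\qquad r=\frac{p(q+1)}{p+q}.
\end{equation}
These are read as limits when $p$ or $q$ is infinite. The restriction on $(p,q)$ says exactly that $r>2$.

\begin{assumption}[Drift and minorisation]\label{A1}
There are a set $C$, a function $V:E\to[1,\infty)$ and a probability measure $\nu$ with $\nu(C)=1$ such that
\[
P^{m_0}V\le V-cV^\eta+b\one_C,\qquad P^{m_0}(x,\cdot)\ge a\one_C(x)\nu(\cdot).
\]
\end{assumption}

The case $q=\infty$ is geometric drift. Let $g=f-\pi(f)$, $S_t=\sum_{j=1}^tg(X_j)$ and $\Sigma_t=\Cov(S_t)/t$. The limit $\Sigma=\lim_t\Sigma_t$ exists by \eqref{cov} below.

\begin{assumption}[Features]\label{A2}
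We have $\max_i\|f_i\|_{L^p(\pi)}\le F$ and $\Sigma\succeq\sigma_0I$.
\end{assumption}

We call the sequence a \emph{stable family of type $(p,q)$} if $m_0\in\mathbb N$, $a,c\in(0,1)$ and $b,F,\sigma_0>0$ can be chosen independently of $d$. This follows the framework of \cite{PYZ}. The type is fixed throughout, and $\Theta_d$ is the corresponding entry of Table \ref{tab}.

If $t=k\ell$ with $k\ge2$, the batch sums and the batch means estimator are
\[
B_i=S_{i\ell}-S_{(i-1)\ell},\qquad
\hS_t=\frac1{\ell(k-1)}\sum_{i=1}^k(B_i-S_t/k)(B_i-S_t/k)^\top .
\]
Fix $\alpha\in(0,1)$. Let $\chi$ be the $(1-\alpha)$-quantile of $\chi^2_d$, and let $\mathbb B$ be the closed unit ball. The confidence ellipsoid is $\mathcal E_t=\hat\pi_t+(\chi/t)^{1/2}\hS_t^{1/2}\mathbb B$.

A \emph{schedule} specifies, for each $d$, an infinite set $\mathcal T$ of inspection times and a factorisation $t=k_t\ell_t$ of each of them. Its threshold is $T^*=\min\mathcal T$. The termination time of the FVSR and its ideal value are
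\[
\tau=\inf\{t\in\mathcal T:\Vol(\mathcal E_t)^{1/d}\le\varepsilon\},\qquad
t_\varepsilon=\frac{c_d\det(\Sigma)^{1/d}}{\varepsilon^2},
\]
where $c_d=\chi\Vol(\mathbb B)^{2/d}\to2\pi e$. The tolerance $\varepsilon=\varepsilon_d$ is an arbitrary positive sequence. We say that a rule is \emph{on time} if $\tau/(t_\varepsilon\vee T^*)\to1$ in probability.

Our upper bounds use batch sizes that are powers of two, a device of Gong and Flegal \cite{GF}. In the \emph{doubling schedule of order $j$}, epoch $\ell\in\{1,2,4,\dots\}$ consists of the times $t=k\ell$ with
\[
d\ell^j\le t<d(2\ell)^j,
\]
and uses batch size $\ell$. Times before $T^*$ are omitted. Thus $\ell_t\asymp(t/d)^{1/j}$.

\section{Sharp Thresholds for the Fixed-Volume Rule}\label{s3}

\subsection{The Termination Time}

\begin{theorem}\label{T1}
Suppose that $T^*/\Theta_d\to\infty$. Use the doubling schedule of order $2$ if $r<\infty$, and of order $3$ if $p=q=\infty$. Then, for every stable family,
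\begin{equation}\label{unif}
\sup_{t\in\mathcal T}\big|\Sigma_{\ell_t}^{-1/2}\hS_t\Sigma_{\ell_t}^{-1/2}-I\big|_*\to0
\quad\text{and}\quad
\sup_{t\in\mathcal T}\Big|\Big(\frac{\det\hS_t}{\det\Sigma}\Big)^{1/d}-1\Big|\to0
\end{equation}
in probability. The FVSR is on time for every sequence of tolerances.
\end{theorem}

\begin{theorem}\label{T2}
Take any schedule with $\liminf T^*/\Theta_d<\infty$, and any $\gamma>0$. There is a stable family, with finite state spaces and $m_0=1$, such that for infinitely many $d$ and all $\varepsilon>0$,
\[
\P\big(\tau=T^*\text{ and }\pi(f)\notin\mathcal E_\tau\big)\ge1-\gamma .
\]
\end{theorem}

\begin{remark}
In these examples, the observed features lie in a hyperplane that misses $\pi(f)$. Spectral variance estimators, overlapping batch means and $F$-quantiles therefore fail as well. Checking for singularity does not remove the problem. Adding independent uniform noise to the features makes $\hS_{T^*}$ invertible whenever $k_{T^*}>d$. For a given sequence of tolerances, the failure persists by continuity if the noise is small enough.
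\end{remark}

\begin{remark}
The three logarithms in $d\log^3d$ have two sources. Geometric drift permits excursions of length $\log d$ with polynomially small probability. Such an excursion can supply unit variance in one direction while occurring only once in $d\log^2d$ steps. Collecting polynomially many kinds of excursion costs a further factor $\log d$.
\end{remark}

\subsection{Coverage at Termination}

\begin{theorem}\label{T3}
\begin{enumerate}
\item If $T^*/(d^2\vee\Theta_d)\to\infty$ and the doubling schedule of order $2$ is used, then for every stable family and every sequence of tolerances the FVSR is on time and
\[
\P(\pi(f)\in\mathcal E_\tau)\to1-\alpha .
\]
\item Take any schedule with $\liminf T^*/(d^2\vee\Theta_d)<\infty$, and any $\gamma>0$. There are a stable family with $m_0=1$ and a sequence of tolerances such that $\liminf\P(\pi(f)\in\mathcal E_\tau)\le\gamma$.
\end{enumerate}
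\end{theorem}

\begin{remark}
The single choice $\ell_t\asymp\sqrt{t/d}$ thus attains the coverage threshold for every type $(p,q)$. Once $r>4$, more moments or a faster drift bring no improvement. Our limits hold in probability as $d\to\infty$, for arbitrary tolerances, whereas the termination time in \cite{PYZ} is described almost surely as $\varepsilon\downarrow0$. We do not track the dependence on the constants in Assumptions \ref{A1} and \ref{A2}.
\end{remark}

\section{Optimal Termination Criteria}\label{s4}

The thresholds above belong to the FVSR rather than to the estimation problem. To see this, we combine Stein's two-stage device \cite{Stein} with a ridge. Given $T^*$, put
\[
\ell=\lfloor(T^*/d)^{1/3}\rfloor\wedge d,\qquad n_0=d\ell^2,\qquad \lambda=1/\log\ell,\qquad \tS=\hS_{n_0}+\lambda I,
\]
where $\hS_{n_0}$ uses batch size $\ell$. Let
\[
\widetilde{\mathcal E}_t=\{x:t(\hat\pi_t-x)^\top\tS^{-1}(\hat\pi_t-x)\le(1+\lambda)d\},
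\]
and let $\tilde\tau$ be the first multiple $t\ge T^*$ of $\ell$ with $\Vol(\widetilde{\mathcal E}_t)^{1/d}\le\varepsilon$. The rule uses none of the parameters in Assumptions \ref{A1} and \ref{A2}.

\begin{theorem}\label{T4}
If $T^*/d\to\infty$, then for every stable family of any type and every sequence of tolerances, $\tilde\tau$ is on time and $\P(\pi(f)\in\widetilde{\mathcal E}_{\tilde\tau})\to1$.
\end{theorem}

The region is conservative. This costs nothing to first order, since the limit of $c_d$ does not depend on $\alpha$.

For the converse, a \emph{procedure} is any stopping time together with a set of volume at most $\varepsilon^d$ that depends measurably on the output up to that time. The set need not be an ellipsoid.

\begin{theorem}\label{T5}
Let $p<\infty$ and $\liminf T^*/d<\infty$. There is a sequence of tolerances for which the following holds. If a procedure is on time for all stable families, then its coverage probability has limit inferior $0$ for some stable family of independent Gaussian samples.
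\end{theorem}

\section{Proofs of Main Results}\label{s5}

\subsection{Consequences of the drift and moment conditions}

We first represent the chain by random maps that coalesce, using the splitting construction of \cite{Num}. Put $\beta_j=j^{-q}$ if $q<\infty$, and $\beta_j=e^{-\theta j}$ if $q=\infty$.

\begin{lemma}\label{L1}
There are a random element $U$ and measurable maps $\Phi_j$ such that $(\Phi_j(x,U))_{j\ge0}$ is the chain started from $x$. If $(Y,Y')$ is independent of $U$ and has both marginals equal to $\pi$, then $\P(\Phi_j(Y,U)\ne\Phi_j(Y',U))\lesssim\beta_j$.
\end{lemma}

\begin{proof}
Drive each step of the $m_0$-skeleton by three independent inputs: a coin with heads probability $a$, a draw from $\nu$, and a uniform variable. From $C$, move to the draw from $\nu$ on heads, and by the residual kernel on tails. Outside $C$, move by $P^{m_0}$ using only the uniform variable. Fill in the intermediate states from their conditional law given the two endpoints, using further uniform variables.

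Run two copies with the same inputs. The skeleton kernel $\bar P$ of the pair and $W(x,x')=V(x)+V(x')$ satisfy
\[
\bar PW\le W-\tfrac c2W^\eta+2b\one_{\bar C},\qquad \bar C=\{W\le w\},\quad w=(4b/c)^{1/\eta}.
\]
Let $\sigma$ be the entrance time to $\bar C$. If $q<\infty$, this drift gives $\E_{x,x'}\sigma^{q+1}\lesssim W(x,x')$ by \cite[Proposition 2.2]{DFMS}, and hence $\E_{x,x'}\sigma^q\lesssim W(x,x')^\eta$. If $q=\infty$, it gives $\E_{x,x'}(1-c/2)^{-\sigma}\le W(x,x')$. Moreover, $\pi(V^\eta)\le b/c$ by \cite[Theorem 14.3.7]{MT}.

Start the pair in $\bar C$ and let $n_1=\lceil4w/c\rceil$. The entrance time of each copy to $C$ has mean at most $w/c$ and does not depend on the coins. So, with probability at least $a^{n_1+1}/2$, both copies enter $C$ by time $n_1$ and the first $n_1+1$ coins are heads. Since $\nu(C)=1$, they then coincide from time $n_1+1$ onwards.

After such a trial, wait for the next visit to $\bar C$ and repeat. At the end of a trial $\E W\le w+2b(n_1+1)$. Hence the time between trials has a uniformly bounded conditional $q$-th moment, or exponential moment if $q=\infty$. The number of trials has a geometric tail. For $q<\infty$, Minkowski's inequality therefore bounds the $q$-th moment of the meeting time. For $q=\infty$, the duration $D$ of one round satisfies $\E[e^{\theta D};\text{failure}]\le1-\theta$ for small $\theta$, by Cauchy--Schwarz. Summing over the rounds bounds an exponential moment. Markov's inequality completes the proof.
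\end{proof}

Assumption \ref{A2} gives $\|g(X_0)\|_p\lesssim\sqrt d$. Taking $Y$ and $Y'$ independent, we have $P^jg(Y)=\E[g(\Phi_j(Y,U))-g(\Phi_j(Y',U))\mid Y]$. By H\"older's inequality and the Markov property, any random vector $\xi$ determined by the past at time $t$ satisfies
\begin{equation}\label{cov}
\big|\E\,\xi g(X_{t+j})^\top\big|_1\le\E|\xi||P^jg(X_t)|\lesssim\sqrt d\,\|\xi\|_p\,\beta_j^{1-2/p}.
\end{equation}

A family of type $(\infty,\infty)$ is also of type $(\infty,3)$, for which $r=4$ and $\Theta_d=d^2$. In the upper bounds we may therefore assume $r<\infty$, except in the last paragraph of the proof of Theorem \ref{T1}. Put
\[
h(y)=\begin{cases}y^{-r},&q<\infty,\\y^{-p}(\log^*y)^{p-1},&q=\infty,\end{cases}
\qquad\delta_\ell=d\ell^2h(\ell),\qquad\rho=1\wedge\tfrac23(r-2).
\]
Since $q(1-2/p)-1\ge r-2>\rho$, we have
\begin{equation}\label{tails}
\ell\beta_\ell+\sum_{j>\ell}\beta_j^{1-2/p}\lesssim\ell^{2-r}\le\delta_\ell/d,\qquad\sum_{j\ge1}j^\rho\beta_j^{1-2/p}<\infty .
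\end{equation}

\begin{lemma}\label{L2}
Let the batch size be $\ell$, put $\xi=|B_1|^2/(d\ell^2)$, and fix an integer $m\ge r$.
\begin{enumerate}
\item[(a)] $|\Sigma_\ell-\Sigma|_1+\ell^{-1}|\E B_1B_2^\top|_1\lesssim d\ell^{-\rho}$.
\item[(b)] If $\delta_\ell$ is small enough, then $\Sigma\preceq4\Sigma_\ell$ and $\Sigma_{k\ell}\preceq4\Sigma_\ell$ for all $k$.
\item[(c)] $\|B_1\|_{2+\rho}\lesssim\sqrt{d\ell}$, \quad $d\ell\,\E(\xi^m\wedge\xi)\lesssim\delta_\ell$, \quad and \quad $d\ell\,\E(\xi^2\wedge\xi)\lesssim d\ell^{-\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{cov}, both terms are at most a constant times $d\sum_j(1\wedge j/\ell)\beta_j^{1-2/p}$. Now use $1\wedge j/\ell\le(j/\ell)^\rho$ and \eqref{tails}.

(b) Adjacent batches satisfy $\E(B_1B_2^\top+B_2B_1^\top)\preceq2\ell\Sigma_\ell$. Non-adjacent batches involve only lags greater than $\ell$. Thus \eqref{cov} and \eqref{tails} give $\Sigma_{k\ell}\preceq3\Sigma_\ell+O(\delta_\ell)I$, uniformly in $k$. Letting $k\to\infty$ shows that $\Sigma_\ell\succeq\sigma_0I/4$, so the error term can be absorbed.

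(c) We use \cite[Theorem 6.2]{Rio}. Let $S$ be a sum of $\ell$ consecutive terms of a centred stationary real sequence with strong mixing coefficients $\alpha_j$. Let $s^2$ be the sum of the $\ell^2$ absolute covariances, and let $Q$ be the upper quantile function of the absolute value of one term. Let $H$ be the generalised inverse of $u\mapsto Q(u)\,\#\{j\ge0:\alpha_j>u\}$. Then, for $y>0$ and $v\ge1$,
\[
\P(|S|\ge4y)\le4\Big(1+\frac{y^2}{vs^2}\Big)^{-v/2}+\frac{4\ell}y\int_0^{H(y/v)}Q(u)\,du .
\]
Take $S$ to be a coordinate of $B_1$. Lemma \ref{L1} gives $\alpha_j\lesssim\beta_j$. Also $Q(u)\lesssim u^{-1/p}$, and $s^2\lesssim\ell$ by the scalar case of \eqref{cov}. Hence $H(y)\lesssim y^{-pq/(p+q)}$ if $q<\infty$, and $H(y)\lesssim(\log^*y/y)^p$ if $q=\infty$. Taking $v=2m+2$, we obtain
\begin{equation}\label{FN}
\P(|S|>y)\lesssim(1+y^2/\ell)^{-m-1}+\ell h(y).
\end{equation}
Integrating over $y\ge\sqrt\ell$ gives $\|S\|_{2+\rho}\lesssim\sqrt\ell$. The first claim follows by Minkowski's inequality.

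Let $\psi(z)=z^m\wedge z$. Since $2<r<2m$, integrating \eqref{FN} separately over $y\le\ell$ and $y>\ell$ gives $\E\psi(S^2/\ell^2)\lesssim\ell^{-m}+\ell h(\ell)$. The function $\psi$ is within a factor $m$ of a convex function, and $\xi$ is the average of $S^2/\ell^2$ over the coordinates. Jensen's inequality gives the second claim. For the third, repeat the argument with $m=2$ and with $h(y)$ replaced by $y^{-2-\rho}$, for which \eqref{FN} also holds.
\end{proof}

For a given $\ell$, we realise the chain as follows. Let $\omega_i=(Y_i,U_i)$, $i\ge0$, be i.i.d., where $Y_i\sim\pi$ is independent of the copy $U_i$ of $U$. Let $\F_i=\sigma(\omega_0,\dots,\omega_i)$. Put $X_0=\Phi_\ell(Y_0,U_0)$ and $X_{(i-1)\ell+j}=\Phi_j(X_{(i-1)\ell},U_i)$ for $1\le j\le\ell$. Writing $B(x,u)=\sum_{j=1}^\ell g(\Phi_j(x,u))$, we have $B_i=B(X_{(i-1)\ell},U_i)$. Define
\[
B_i^*=B(\Phi_\ell(Y_{i-1},U_{i-1}),U_i),\qquad B_i^\circ=B(Y_i,U_i).
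\]
Both have the law of $B_1$. The sequence $(B_i^*)$ is one-dependent, $B_1^*=B_1$, and $\P(B_i^*\ne B_i)\lesssim\beta_\ell$. Finally, let $B_i'$ be $B_i^\circ\one\{|B_i^\circ|^2\le d\ell^{4/3}\}$ minus its mean. The $B'_i$ are i.i.d., with $|B_i'|^2\le4d\ell^{4/3}$ and $\Cov(B_i')\preceq\ell\Sigma_\ell$.

\begin{lemma}\label{L3}
For all $k\ge1$, $\E|\sum_{i\le k}(B_i-B_i')|^2\lesssim kd\ell^{1-\theta}$.
\end{lemma}

\begin{proof}
By Lemma \ref{L1}, $\|B_i-B_i^\circ\|_1\lesssim\sqrt d\sum_j\beta_j^{1-1/p}\lesssim\sqrt d$. Interpolating with the $L^{2+\rho}$ bound of Lemma \ref{L2}(c) gives $\E|B_i-B_i^\circ|^2\lesssim d\ell^{1-\theta}$. The same moment bound gives $\E|B_i^\circ-B_i'|^2\lesssim d\ell^{1-\rho/6}$. With $e_i=B_i-B_i'$, this controls $\E e_i^\top e_j$ for $|i-j|\le1$. For $j\ge i+2$ we have $\E e_i^\top e_j=\E e_i^\top B_j$. Since $\|e_i\|_p\lesssim\ell\sqrt d$, \eqref{cov} and \eqref{tails} bound the sum over these $j$ by $O(d\ell^{3-r})$.
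\end{proof}

\subsection{Auxiliary results on one-dependent vectors}

Let $(x_i)_{i\ge1}$ be a centred stationary sequence in $\R^d$, adapted to a filtration $(\F_i)$, such that $(x_j)_{j\ge i}$ is independent of $\F_{i-2}$. Suppose that $|x_i|\le\Lambda$ with $\Lambda\ge1$, and that $\Gamma=\Cov(x_1)\preceq I/K$ for an integer $K$. Put $\kappa=K\E|x_1|^4$ and $A_i=x_ix_i^\top-\Gamma$, and let
\[
Z_k=\sum_{i\le k}x_i,\qquad H_k=\sum_{i\le k}A_i,\qquad W_k=\sum_{i\le k}x_i^\top Z_{i-2},\qquad N_k=|Z_k|^2-2W_k .
\]
Terms with non-positive index are zero.

\begin{lemma}\label{L4}
The following bounds hold with all indices at most $K$. The implied constants are absolute, except that the one in (a) depends on $m$.
\begin{enumerate}
\item[(a)] For even $m\ge4$, $\E\max_k|H_k|_*^{2m}\lesssim\Lambda^{2m}K\E|x_1|^{2m}$.
\item[(b)] For $G\succeq0$, $\E\max_kZ_k^\top GZ_k\lesssim\tr G$. Moreover,
\[
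\E\max_k|N_k-\E N_k|^2\lesssim\kappa,\qquad \E\max_{j\le k\le j'}|W_k-W_j|^2\lesssim d(j'-j)/K .
\]
\item[(c)] $\E\max_k|H_kZ_k|^2\lesssim\Lambda^2\kappa$ \ and \ $\E\max_k|Z_k^\top H_kZ_k|\lesssim\kappa+\Lambda\sqrt\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After separating odd and even indices and applying Doob's inequality, it suffices to treat one sum of at most $K$ independent copies of $A_1$. For centred independent symmetric matrices, the matrix Rosenthal inequality \cite[Corollary 7.4]{MJCFT} states that
\[
\E\tr\Big(\sum A_i\Big)^{2m}\lesssim\tr\Big(\sum\E A_i^2\Big)^m+\sum\E\tr A_i^{2m}.
\]
The last term is $\lesssim K\E|x_1|^{4m}$. Also $\sum\E A_i^2\preceq G:=K\E|x_1|^2x_1x_1^\top$. For a unit vector $u$, H\"older's inequality gives
\[
(u^\top Gu)^m\le\big(K\E(u^\top x_1)^2\big)^{m-1}K\E|x_1|^{2m}(u^\top x_1)^2\le K\E|x_1|^{2m}(u^\top x_1)^2 .
\]
Summing over an eigenbasis of $G$ gives $\tr G^m\le K\E|x_1|^{2m+2}$, which proves (a).

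(b) For adapted random vectors $\xi_i$, Doob's inequality on each residue class modulo $3$ gives
\begin{equation}\label{doob}
\Big\|\max_k\Big|\sum_{i\le k}\xi_i\Big|\Big\|_2\le4\Big(\sum_i\|\xi_i\|_2^2\Big)^{1/2}+\sum_i\|\E[\xi_i\mid\F_{i-3}]\|_2 .
\end{equation}
Separating odd and even indices also gives $\Cov(Z_k)\preceq2I$ and $\E|H_k|^2\le2\kappa$. Apply \eqref{doob} to $G^{1/2}x_i$, to the centred version of $|x_i|^2+2x_i^\top x_{i-1}$, and to $x_i^\top Z_{i-2}$. In each case the conditional means vanish, and (b) follows.

(c) For $|i-j|\le1$ and a unit vector $u$, we have $u^\top\E A_ix_j=\E(u^\top x_i)(x_i^\top x_j)$. Hence
\begin{equation}\label{near}
\E|A_ix_j|^2\le\Lambda^2\kappa/K,\qquad|\E A_ix_j|\le\sqrt\kappa/K .
\end{equation}
The $i$-th increment of $H_kZ_k$ is
\[
(A_iZ_{i-2}+H_{i-2}x_i)+(A_ix_i+A_ix_{i-1}+A_{i-1}x_i).
\]
The first bracket has conditional mean zero and second moment $\lesssim\kappa/K$. The second is independent of $\F_{i-3}$ and is controlled by \eqref{near}. So \eqref{doob} gives the first bound.

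For the second bound, expand $Z_k^\top H_kZ_k$ as a triple sum and order the three indices of each term as $i\ge j\ge l$. There are three cases.

\emph{Case $i-j\ge2$.} For given $i$, these terms add up to $Z_{i-2}^\top A_iZ_{i-2}+2x_i^\top H_{i-2}Z_{i-2}$, which has conditional mean zero. For fixed $v$, separating odd and even indices gives
\[
\E(v^\top Z_{i-2})^4\lesssim|v|^4+K\E(v^\top x_1)^4\lesssim\Lambda^2|v|^4 .
\]
Conditioning on $x_i$ shows that the first summand has second moment $\lesssim\Lambda^2\kappa/K$. So does the second, by the first bound in (c) and $\Gamma\preceq I/K$.

\emph{Case $i-j\le1$ and $j-l\ge2$.} For given $i$, we obtain a bounded number of terms of the forms
\[
(A_ix_j)^\top Z_{j-2},\qquad(A_jx_i)^\top Z_{j-2},\qquad x_i^\top H_{j-2}x_j .
\]
Each has second moment $\lesssim\Lambda^2\kappa/K$, and its conditional mean given $\F_{j-2}\supseteq\F_{i-3}$ has $L^2$ norm $\lesssim\sqrt\kappa/K$. For the first two forms this follows from \eqref{near}. For the third, we use $\E(v^\top H_{j-2}v')^2\le2\Lambda^2|v|^2|v'|^2$. Its conditional mean is $\tr(RH_{j-2})$, where $R=\E x_jx_i^\top$ satisfies $|R|_*\le1/K$. The second moment of this mean is at most $2K\E(x_1^\top Rx_1)^2\le2\kappa/K^2$.

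By \eqref{doob}, the first two cases contribute $O(\Lambda\sqrt\kappa)$.

\emph{Case $i-j\le1$ and $j-l\le1$.} There are $O(K)$ such terms, each with absolute mean at most $2\kappa/K$.
\end{proof}

\subsection{Proofs of Section \ref{s3}}

\subsubsection{Proof of Theorem \ref{T1}}

Suppose first that $r<\infty$. The definition of $\Theta_d$ gives $\delta_\ell\asymp1$ at $\ell=\sqrt{\Theta_d/d}$. The function $y^2h(y)$ is regularly varying with negative index. Hence, summing over the dyadic batch sizes in the schedule,
\begin{equation}\label{sum}
\sum_\ell(\delta_\ell+\ell^{-1})\to0 .
\end{equation}

Fix one epoch $\ell$ and put $K=4d\ell$, so that $s=k/K\in[1/4,1]$. Define
\[
a_i=(K\ell\Sigma_\ell)^{-1/2}B_i,\qquad a_i^*=(K\ell\Sigma_\ell)^{-1/2}B_i^*,\qquad x_i=a_i^*\one\{|a_i^*|\le1\}-\mu,
\]
where $\mu$ is chosen so that $\E x_i=0$. Lemma \ref{L4} applies to $(x_i)$ with $\Lambda=2$. By Lemma \ref{L2}(b), $|a_1|^2\le\xi/\sigma_0$, so Lemma \ref{L2}(c) gives $K\E|a_1|^2\one\{|a_1|>1\}\lesssim\delta_\ell$. Put $\Delta=I-K\Gamma\succeq0$ and fix an even $m\ge r$. Since $\E a_1=0$ and $K\Cov(a_1)=I$, the same lemma yields
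\begin{equation}\label{trunc}
K|\mu|+\tr\Delta+K\E|x_1-a_1|^2+K\E|x_1|^{2m}\lesssim\delta_\ell,\qquad\kappa\lesssim d\ell^{-\rho}.
\end{equation}
Also $K\beta_\ell\lesssim\delta_\ell$ by \eqref{tails}. Therefore the event $\Omega_\ell=\{a_i=x_i+\mu\text{ for all }i\le K\}$ has probability $1-O(\delta_\ell)$. The estimator is unchanged by a common shift of the batch sums, so on $\Omega_\ell$,
\begin{equation}\label{Xi}
\Xi_k:=\Sigma_\ell^{-1/2}\hS_{k\ell}\Sigma_\ell^{-1/2}=\frac K{k-1}\Big(M_k-\frac{Z_kZ_k^\top}k\Big),\qquad
M_k:=\sum_{i\le k}x_ix_i^\top=sI+H_k-s\Delta .
\end{equation}
It follows that $|\Xi_k-I|_*\lesssim K^{-1}+\delta_\ell+|H_k|_*+|Z_k|^2/K$. For fixed $\gamma>0$, Lemma \ref{L4}(a) and (b) now give
\[
\P\big(\max_k|\Xi_k-I|_*>\gamma\big)\lesssim\delta_\ell+\ell^{-1}.
\]
This is a bound on the law of the original chain, so we may sum it over the epochs. By \eqref{sum}, the first limit in \eqref{unif} follows.

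The eigenvalues of $\Sigma^{-1/2}\Sigma_\ell\Sigma^{-1/2}$ are at least $1/4$, and $|\log z|\le4|z-1|$ for $z\ge1/4$. By Lemma \ref{L2}(a), $|\log\det\Sigma_\ell-\log\det\Sigma|\lesssim d\ell^{-\rho}$. This gives the second limit. The rule stops at the first $t\in\mathcal T$ with $t\ge t_\varepsilon(\det\hS_t/\det\Sigma)^{1/d}$, and the relative gaps $\ell_t/t$ in $\mathcal T$ tend to zero uniformly. Hence it is on time.

Now let $p=q=\infty$. The smallest batch size satisfies $\ell/\log d\to\infty$. Put $K=8d\ell^2$, so that $s\in[1/8,1]$. The proof of Lemma \ref{L2}(b) and the bound on $K\beta_\ell$ hold with $\delta_\ell$ replaced by $de^{-\theta\ell}$. Since $|B_i|^2\lesssim d\ell^2$, we have $|a_i^*|^2\lesssim1/\ell$. Thus the truncation has no effect, and $\mu=0$ and $\Delta=0$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} states that centred independent symmetric matrices with $|A_i|_*\le L$ and $|\sum\E A_i^2|_*\le v$ satisfy
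\[
\P\Big(\Big|\sum A_i\Big|_*\ge y\Big)\le2d\exp\Big(-\frac{y^2/2}{v+Ly/3}\Big).
\]
For the odd and the even terms we have $L,v\lesssim1/\ell$. Hence $\P(\max_k|H_k|_*>\gamma)\le4Kd\,e^{-\theta\gamma^2\ell}$ for $\gamma\le1$. The sum of these bounds over the epochs tends to zero, and the rest of the proof is unchanged.\qed

\subsubsection{Proof of Theorem \ref{T2}}

We may assume that $\gamma<1$ and that $T^*\le K_0\Theta_d$ along a subsequence. We construct the family for large $d$ in that subsequence. In all counterexamples, the remaining dimensions are filled with independent random signs.

We use a renewal chain of the kind familiar from counterexamples for mixing sequences \cite{DMR}. The chain $J$ has a hub and $m$ directed loops, each with $L$ states. From the hub it enters each loop with probability $\varphi$, and otherwise stays put. It traverses a loop deterministically and then returns to the hub.

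Let $d'$ be the largest power of two not exceeding $d$. Let $w_1,\dots,w_{d'}\in\R^d$ be the rows of a Hadamard matrix, padded with zeros. Independently of $J$, let $\zeta_t$ be i.i.d.\ copies of $\pm w_\iota+\sum_{j>d'}\pm e_j$. Here the signs are independent and fair, $\iota$ is uniform on $\{m+1,\dots,d'\}$, and the $e_j$ are the coordinate vectors. Set
\[
X_t=(J_t,\zeta_t),\qquad f(X_t)=\zeta_t+A\sum_{i\le m}w_i\one\{J_t\in\text{loop }i\}.
\]

Put $v(j)=(1+j)^{q+1}$ if $q<\infty$, and $v(j)=2^j$ if $q=\infty$. We claim that the family is stable provided that $m=o(d)$, $L\to\infty$ and
\begin{equation}\label{three}
m\varphi v(L)\lesssim1,\qquad A(m\varphi L)^{1/p}\lesssim1,\qquad\varphi L^2A^2d\gtrsim1 .
\end{equation}
The first condition implies that $m\varphi(L+1)^2\le1/2$ for large $d$. Thus one-step minorisation holds on $C=\{J=\text{hub}\}$ with $a=1/2$. Let $V=v(j)$ when $J$ is $j$ steps from the hub. Since $v(j)-v(j-1)\ge v(j)^\eta/2$, the first condition also gives the drift. The second condition gives the moment bound.

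For the covariance, fix $u\in\R^d$, and put $z_i=Au^\top w_i$ and $\bar z=u^\top\pi(f)$. The mean return time to the hub is at most $2$. By the regenerative variance formula, $J$ contributes to $u^\top\Sigma u$ at least
\[
\frac12\Big[(1-m\varphi)\bar z^2+\varphi\sum_{i\le m}\big(Lz_i-(L+1)\bar z\big)^2\Big]\ge\frac14\varphi L^2A^2\sum_{i\le m}(u^\top w_i)^2,
\]
where we used $(x-y)^2\ge x^2/2-y^2$. The matrix $\Cov(\zeta_t)$ dominates the projection onto the orthogonal complement of $w_1,\dots,w_m$. Since $|w_i|^2\ge d/2$, the third condition gives $\Sigma\succeq\sigma_0I$. This proves the claim.

Suppose that some loop $i$ is not visited at times $1,\dots,T^*$. Then $\mathcal E_{T^*}$ lies in the hyperplane $w_i^\perp$, whereas $w_i^\top\pi(f)>0$. So $\tau=T^*$ for every $\varepsilon$, and the ellipsoid misses $\pi(f)$. It remains to make this event likely.

If $r<\infty$, take $m=1$ and $\varphi=\gamma/(2K_0\Theta_d)$. Choose $L$ with $v(L)\asymp\Theta_d$, and let $A=(\Theta_d/L)^{1/p}$. The first two conditions in \eqref{three} are immediate. The third reads $\Theta_d^{1-2/p}\lesssim dL^{2-2/p}$, which holds by the definition of $\Theta_d$. The loop is visited with probability at most $\varphi(L+T^*)\le\gamma$ for large $d$.

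If $p=q=\infty$, take
\[
A=1,\qquad m=\lceil\sqrt d\rceil,\qquad L=\lceil\tfrac12\log_2d\rceil,\qquad\varphi=(8K_0d\log^2d)^{-1}.
\]
Then \eqref{three} holds. Drive $J$ by i.i.d.\ proposals, which are used only at the hub. A given loop is absent from the first $T^*$ proposals with probability $(1-\varphi)^{T^*}\ge d^{-1/4}$, and these events are negatively correlated. The number of absent loops therefore has mean at least $d^{1/4}$ and variance at most its mean. With probability tending to one, at least two loops are absent. At most one of them contains $J_0$.\qed

\subsubsection{Proof of Theorem \ref{T3}, part 1}

By Theorem \ref{T1}, the rule is on time. So there is a deterministic $\gamma_d\to0$ such that, with probability tending to one, $\tau$ lies in
\[
\mathcal J=\{t\in\mathcal T:|t/(t_\varepsilon\vee T^*)-1|\le\gamma_d\}.
\]
For large $d$, this window meets either one epoch or two consecutive epochs. In the first case let $t_0$ be any point of $\mathcal J$. In the second let it be the first time of the later epoch. Put
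\[
D_t=S_t^\top\hS_t^{-1}S_t/t,\qquad D^0=S_{t_0}^\top\Sigma^{-1}S_{t_0}/t_0 .
\]
Following Anscombe \cite{Ans}, we show that
\begin{equation}\label{goal}
\max_{t\in\mathcal J}|D_t-D^0|=o_P(\sqrt d),\qquad(D^0-d)/\sqrt{2d}\Rightarrow\mathcal N(0,1).
\end{equation}
This proves the result, because $(\chi-d)/\sqrt{2d}$ tends to the $(1-\alpha)$-quantile of $\mathcal N(0,1)$.

It suffices to treat each epoch $\ell$ that meets $\mathcal J$ separately. We use the notation from the proof of Theorem \ref{T1}. In either epoch, $t_0=k_0\ell$ with $s_0=k_0/K\in[1/4,1]$. We now have $\ell/\sqrt d\to\infty$ and $\delta_\ell\to0$, so
\begin{equation}\label{small}
\kappa\lesssim d\ell^{-\rho}\le d/\ell+d^{1/3}\delta_\ell^{2/3}=o(\sqrt d).
\end{equation}

\emph{Step 1: removing the estimated covariance.} All bounds in this step are uniform over $K/4\le k\le K$. On $\Omega_\ell$,
\[
D_{k\ell}=s^{-1}(Z_k+k\mu)^\top\Xi_k^{-1}(Z_k+k\mu).
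\]
We know that $|Z_k|^2=O_P(d)$, and that $|\Xi_k^{-1}|_*$ and $|M_k^{-1}|_*$ are $O_P(1)$. By \eqref{trunc}, omitting $k\mu$ costs $o_P(\sqrt d)$. Let $Q_k=Z_k^\top M_k^{-1}Z_k=O_P(d)$. Since $d^2/K=o(\sqrt d)$, \eqref{Xi} and the Sherman--Morrison formula give
\[
D_{k\ell}=\frac{(k-1)Q_k}{k-Q_k}+o_P(\sqrt d)=Q_k+o_P(\sqrt d).
\]
With $R_k=H_k-s\Delta$, we have the identity
\[
M_k^{-1}=s^{-1}I-s^{-2}R_k+s^{-2}R_kM_k^{-1}R_k .
\]
By Lemma \ref{L4}(b), $|\Delta Z_k|^2\le Z_k^\top\Delta Z_k=o_P(1)$. By Lemma \ref{L4}(c) and \eqref{small}, both $Z_k^\top H_kZ_k$ and $|H_kZ_k|^2$ are $o_P(\sqrt d)$. Hence
\begin{equation}\label{red}
D_{k\ell}=|Z_k|^2/s+o_P(\sqrt d).
\end{equation}
Next, Lemma \ref{L2}(a) and (b) give
\[
\E\big|S_{t_0}^\top(\Sigma^{-1}-\Sigma_\ell^{-1})S_{t_0}\big|/t_0\le4\big|\Sigma_\ell^{1/2}\Sigma^{-1}\Sigma_\ell^{1/2}-I\big|_1\le\frac4{\sigma_0}|\Sigma_\ell-\Sigma|_1=o(\sqrt d).
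\]
Therefore $D^0=|Z_{k_0}|^2/s_0+o_P(\sqrt d)$ as well.

\emph{Step 2: centring and oscillation.} Let $\bar x_i=a_i\one\{|a_i|\le1\}-\mu$. Replacing $x_i$ by $\bar x_i$ changes $K\E x_1^\top x_2$ by $O(K\beta_\ell)$. Replacing $\bar x_i$ by $a_i$ changes it by $O(\sqrt{d\delta_\ell})$, by \eqref{trunc} and Cauchy--Schwarz. Moreover, $K|\E a_1^\top a_2|\lesssim d\ell^{-\rho}$ by Lemma \ref{L2}(a). Thus
\[
\E N_k=k\tr\Gamma+2(k-1)\E x_1^\top x_2=sd+o(\sqrt d).
\]
On $\mathcal J$ we have $|k-k_0|=o(K)$. Lemma \ref{L4}(b) now gives, uniformly on this range,
\[
|Z_k|^2/s=d+2W_{k_0}/s_0+o_P(\sqrt d).
\]
Together with Step 1, this proves the first part of \eqref{goal}.

\emph{Step 3: the normal limit.} Let $y_i=(K\ell\Sigma_\ell)^{-1/2}B_i'$, $Z_k'=\sum_{i\le k}y_i$ and $\Gamma'=\Cov(y_1)$. Then $K\Gamma'\preceq I$ and $|y_i|^2\lesssim\ell^{-2/3}$. By Lemma \ref{L3} and \eqref{trunc}, $K\E|x_i-y_i|^2=o(d)$. In particular, $\tr(K\Gamma')\sim d$, and hence $\tr\big((K\Gamma')^2\big)\sim d$. We have
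\[
W_{k_0}-\sum_{j<i\le k_0}y_i^\top y_j=\sum_{i\le k_0}\Big[(x_i-y_i)^\top Z_{i-2}+y_i^\top(Z_{i-2}-Z'_{i-2})-y_i^\top y_{i-1}\Big].
\]
By \eqref{doob}, its second moment is $\lesssim K\E|x_1-y_1|^2+d/K=o(d)$.

We apply Hall's theorem \cite[Theorem 1]{Hall}. It concerns i.i.d.\ variables and a symmetric degenerate kernel $\phi$, which may vary with the sample size $k$. The sum $\sum_{j<i\le k}\phi(y_i,y_j)$ is asymptotically normal with variance $k^2\E\phi^2/2$ if
\[
\frac{\E G(y_1,y_2)^2+k^{-1}\E\phi^4}{(\E\phi^2)^2}\to0,\qquad\text{where }G(u,v)=\E\phi(y_1,u)\phi(y_1,v).
\]
For $\phi(u,v)=u^\top v$ we have
\[
\E\phi^2\sim d/K^2,\qquad\E G^2=\tr(\Gamma'^4)\le d/K^4,\qquad\E\phi^4\lesssim\ell^{-4/3}\E\phi^2 .
\]
The ratio is therefore $O(d^{-1}+\ell^{-1/3})$. Hence $2W_{k_0}/(s_0\sqrt{2d})\Rightarrow\mathcal N(0,1)$, which completes the proof of \eqref{goal}.\qed

\subsubsection{Proof of Theorem \ref{T3}, part 2}

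By Theorem \ref{T2}, it suffices to consider a subsequence on which $T^*=k\ell\le K_0d^2$. We may take $\gamma$ small and prove a bound of order $\gamma$. In both examples below, $\Sigma$ is a multiple of $I$ and $\Sigma_\ell\preceq\Sigma$. Hence
\[
\E\det(\hS_{T^*})^{1/d}\le\E\tr\hS_{T^*}/d\le2\det(\Sigma)^{1/d}.
\]
Choose $\varepsilon$ so that $t_\varepsilon=\gamma T^*$. Then $\P(\tau>T^*)\le2\gamma$, and it remains to bound the coverage of $\mathcal E_{T^*}$. Along a further subsequence, one of two cases holds.

\emph{Too few batches: $k\le\gamma d^{3/2}$.} Let the $f(X_t)$ be i.i.d.\ uniform on $[-1,1]^d$. If $k\le d$, the affine hull of the batch means almost surely misses $\pi(f)=0$. Otherwise, let $\Pi$ be the projection onto the column space of the $k\times d$ matrix with rows $B_i^\top$, and put $Q=\one^\top\Pi\one$. By the Sherman--Morrison formula, coverage is equivalent to $(k-1)Q/(k-Q)\le\chi$, that is,
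\[
Q\le\chi-\frac{\chi(\chi-1)}{k-1+\chi}.
\]
For large $d$, the right side is at most $d+O(\sqrt d)-\sqrt d/(2\gamma)$. The $B_i$ are independent and symmetric, so $Q$ has the law of $\sigma^\top\Pi\sigma$ for an independent vector $\sigma$ of random signs. Thus $Q$ has mean $d$ and variance at most $2d$. By Chebyshev's inequality, the coverage is $O(\gamma^2)$.

\emph{Batches too short: $k>\gamma d^{3/2}$.} Now $\ell\le K_0\sqrt d/\gamma$. Fix a large integer $L_0$ and let $L=L_0\wedge\ell$. Let $\zeta_t$ be uniform on $\{\pm1\}^d$, and let $\xi_t$ be Bernoulli with mean $2^{-1/L}$, all independent. Define
\[
X_t=(\zeta_t,\ \xi_t\zeta_{t-1},\ \dots,\ \xi_t\cdots\xi_{t-L+1}\zeta_{t-L}),\qquad f(X_t)=\zeta_t+\xi_t\cdots\xi_{t-L+1}\zeta_{t-L}.
\]
This Markov chain forgets its past whenever $\xi_t=0$. So it satisfies Assumption \ref{A1} with $m_0=1$, $C=E$, $V=1$ and $a=1-2^{-1/L_0}$. Its autocovariances are $\frac32I$ at lag $0$, $\frac12I$ at lags $\pm L$, and zero otherwise. Hence $\Sigma_t=(5/2-L/t)I$ for $t\ge L$.

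Apply Lemma \ref{L4} to $x_i=(k\ell\Sigma_\ell)^{-1/2}B_i$ with $K=k$. We have $|x_i|^2\le3d\ell/k\le3K_0/\gamma^2$. Khintchine's inequality, conditionally on $(\xi_t)$, gives $\kappa\lesssim d^2/k\le\sqrt d/\gamma$ with an absolute constant. Put $R=|Z_k|^2-Z_k^\top H_kZ_k$. For large $d$,
\[
\E\big|R-\E|Z_k|^2\big|\lesssim\frac{\sqrt d}\gamma,\qquad
\E|Z_k|^2-d\ge\frac{dL}{5\ell}\ge\frac{\gamma L_0\sqrt d}{5K_0},
\]
where the implied constant does not depend on $L_0$. Projecting the ellipsoid onto the direction $Z_k$ shows that coverage implies
\[
|Z_k|^4\le\frac{k\chi}{k-1}\big(|Z_k|^2+Z_k^\top H_kZ_k\big).
\]
Since $|Z_k|^4\ge R\,(|Z_k|^2+Z_k^\top H_kZ_k)$, it also implies $R\le k\chi/(k-1)=d+O(\sqrt d)$. By Markov's inequality, this has probability at most $\gamma$ once $L_0$ is large enough.\qed

\subsection{Proofs of Section \ref{s4}}

\subsubsection{Proof of Theorem \ref{T4}}

The pilot run has $k_0=d\ell$ batches. We first show that
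\begin{equation}\label{nuc}
|\hS_{n_0}-\Sigma_\ell|_1+|\hS_{n_0}-\Sigma|_1=O_P(d\ell^{-\theta}).
\end{equation}
Replacing $\hS_{n_0}$ by $n_0^{-1}\sum_{i\le k_0}B_iB_i^\top$ costs $O(d/k_0)$ in expected trace norm. By Lemma \ref{L3} with $k=1$ and Cauchy--Schwarz, $\E|B_iB_i^\top-B_i'B_i'^\top|_1\lesssim d\ell^{1-\theta}$. Since $|\cdot|_1\le\sqrt d\,|\cdot|$, independence gives
\[
\E\Big|\frac1{n_0}\sum_{i\le k_0}(B_i'B_i'^\top-\E B_i'B_i'^\top)\Big|_1\le\frac{(dk_0\E|B_1'|^4)^{1/2}}{n_0}\lesssim d\ell^{-1/3}.
\]
With Lemma \ref{L2}(a), these bounds prove \eqref{nuc}.

For $G\in\{\Sigma,\Sigma_\ell\}$ we have $G\preceq\tS+(G-\hS_{n_0})_+$, where the last term is the positive part. Since $\tS\succeq\lambda I$, it follows that
\begin{equation}\label{dom}
\tS^{-1/2}G\tS^{-1/2}\preceq I+R_G,\qquad R_G\succeq0,\qquad\tr R_G=O_P(d\ell^{-\theta}/\lambda).
\end{equation}
By the inequality of arithmetic and geometric means,
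\[
\frac d{\tr(\tS^{-1}\Sigma)}\le\Big(\frac{\det\tS}{\det\Sigma}\Big)^{1/d}\le\frac{\tr(\Sigma^{-1}\tS)}d .
\]
The left side is at least $1-o_P(1)$ by \eqref{dom}. The right side is $1+o_P(1)$ by \eqref{nuc}. Since $(1+\lambda)d/\chi\to1$, the rule is on time.

Write $\tilde\tau=k\ell$. Then $k\ge d\ell^2$, and both $k$ and $\tS$ are $\F_{k_0}$-measurable. Construct $(\tilde B_i)_{i\ge k_0+2}$ from $(\omega_i)_{i\ge k_0+1}$ in the same way as $(B_i)_{i\ge1}$ was constructed from $(\omega_i)_{i\ge0}$. This sequence is independent of $\F_{k_0}$. By Lemma \ref{L1}, it equals $(B_i)_{i\ge k_0+2}$ with probability $1-O(\beta_\ell)$. On that event,
\[
S_{\tilde\tau}=S_{n_0+\ell}+\sum_{i=k_0+2}^k(\tilde B_i-B_i')+S',\qquad S'=\sum_{i=k_0+2}^kB_i' .
\]
By $n_0\le\tilde\tau/\ell$ and Lemma \ref{L3}, the first two terms have squared norm $O_P(\tilde\tau d\ell^{-\theta})$.

Conditionally on $\F_{k_0}$, the form $S'^\top\tS^{-1}S'/\tilde\tau$ has mean at most $\tr(\tS^{-1}\Sigma_\ell)\le d+\tr R_{\Sigma_\ell}$. Its variance is at most
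\[
2\tr\big((\tS^{-1}\Sigma_\ell)^2\big)+\frac{k\E|B_1'|^4}{\lambda^2\tilde\tau^2}\lesssim(\tr R_{\Sigma_\ell})^2+\frac d{\lambda^2}.
\]
Using \eqref{dom} and $\ell\le d$, we conclude that
\[
S_{\tilde\tau}^\top\tS^{-1}S_{\tilde\tau}/\tilde\tau\le d\big(1+O_P(\ell^{-\theta}/\lambda)\big).
\]
Since $\ell^{-\theta}/\lambda=o(\lambda)$, the coverage tends to one.\qed

\subsubsection{Proof of Theorem \ref{T5}}

Work along a subsequence on which $T^*\le K_0d$. Let $X_t=f(X_t)$ be i.i.d.\ $\mathcal N(\mu,\Sigma)$, and use the conjugate prior
\[
\Sigma^{-1}\sim\mathrm{Wishart}_d\big(2d,I/(2d)\big),\qquad\mu\mid\Sigma\sim\mathcal N(0,\Sigma/\sqrt d).
\]
Let $\mathcal P_d$ be the set of parameters with $I/4\preceq\Sigma\preceq25I$ and $\max_i|\mu_i|\le1$. The extreme eigenvalues of $\Sigma^{-1}$ converge to $(1\pm2^{-1/2})^2$, see \cite{DS}, so $\mathcal P_d$ has prior probability tending to one. By Bartlett's decomposition, $\det(\Sigma)^{1/d}$ converges in probability to a constant $D>0$. Choose $\varepsilon^2=c_dD/(K_0d)$, so that $t_\varepsilon/(K_0d)\to1$ under the prior.

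Every sequence of parameters in $\mathcal P_d$ is a stable family. A procedure that is on time for all stable families is therefore on time uniformly over $\mathcal P_d$. For fixed $\gamma\in(0,1)$, it thus stops by time $n=\lceil(1+\gamma)K_0d\rceil$ with probability tending to one under the prior. On this event, its set is determined by the first $n$ observations.

Put $n'=n+\sqrt d$ and $j=n+d+1$. Given those observations, conjugacy provides a vector $\hat\mu$ and a matrix $\Psi$ such that
\[
\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}\sim\mathrm{Wishart}_d(n+2d,I),\qquad
\sqrt{n'}\,\Psi^{-1/2}(\mu-\hat\mu)\sim\mathcal N(0,I)\big/\sqrt{\chi^2_j},
\]
with independent numerator and denominator. Consider the ellipsoid
\[
\mathcal A=\{x:n'(x-\hat\mu)^\top\Psi^{-1}(x-\hat\mu)\le(1-\gamma)d/j\}.
\]
Its posterior probability is deterministic and tends to zero by the law of large numbers. It is an upper level set of the posterior density of $\mu$, so no set of smaller volume has larger posterior probability.

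The ratio $\det\Psi/\det\Sigma$ is a product of independent variables $\chi^2_{j+i}$, $0\le i<d$. Since $j\asymp d$, its $d$-th root is at least $j(1+\theta+o_P(1))$, where $\theta>0$ depends only on $K_0$. Therefore
\[
\frac{\Vol(\mathcal A)^{2/d}}{\varepsilon^2}=(1-\gamma+o(1))\frac{c_d\det(\Psi)^{1/d}}{nj\varepsilon^2}\ge\frac{(1-\gamma)(1+\theta)}{1+\gamma}+o_P(1).
\]
For small $\gamma$, the constant on the right exceeds $1$. The coverage of the procedure, averaged over the prior, therefore tends to zero. Hence it tends to zero along some sequence of parameters in $\mathcal P_d$.\qed

\end{document}
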